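# Minimizers of the Hutchinson Probability Flow Loss for High-Dimensional Fokker-Planck Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability flow residual minimization solves a Fokker-Planck (FP) equation by training a velocity field, and it scales to high dimensions by replacing the divergence with Hutchinson's trace estimator. We determine what the resulting loss selects when it is minimized over all smooth fields. With $m$ Rademacher probes, its infimum is zero if and only if the exact velocity has spatially constant shear rates. For the heat equation on $\mathbb R^d$, this means that the initial density is a Gaussian times independent one-dimensional factors. Otherwise every near-minimizer carries an explicit spurious drift of order $1/m$. For independent copies of a gradient system, the total variation error passes from one to zero as $m$ crosses the square root of the dimension, and we compute the limiting profile. With one probe, a learned heat flow can stall and retain between one half and two thirds of a small initial perturbation. On still longer time horizons the error disappears, because closed stirring motions can erase the estimator's variance without changing the density. Gaussian probes do not allow this.

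## 1. Introduction

The FP equation governs the law of a diffusion process, and in high dimensions it cannot be solved on a grid. Its solution is also transported by a deterministic velocity field, the probability flow [2]. One may therefore train a velocity field until it agrees with the velocity prescribed by its own density.

Shen et al. [3] introduced this self-consistency principle. Bounds on the Kullback-Leibler (KL) divergence in terms of the residual appear in [4, 5] and were recently extended to reaction-diffusion equations [7]. An iterative variant is developed in [6]. Wu and Liao [1] proposed adaptive probability flow residual minimization (A-PFRM), which samples the residual from the current density and computes the score by differentiating a continuous normalizing flow. To reach one hundred dimensions, they compute the divergence with the Hutchinson trace estimator (HTE) [8, 9]. Their consistency and error theorems, like those in [3, 4, 5, 7], concern the exact residual.

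The HTE is unbiased, and its variance in flow likelihoods is studied in [10]. Inside a squared residual it produces a biased loss. The closest work to ours is that of Hu, Shi, Karniadakis and Kawaguchi [11], see also [12]. For physics-informed networks with fixed parameters, they identify this bias as a variance, show that it vanishes as the number of probes grows, and remove it with two independent sets of probes.

These results concern the value of the loss. We ask instead: *which density does the HTE version of A-PFRM select?* Here the variance involves second derivatives of the velocity along whole trajectories, which the residual does not control. A field could therefore lower its variance by oscillating, at little cost in residual. We show that this really happens on long horizons, so a local expansion about the exact solution cannot settle the question.

This paper makes three contributions. First, we characterize the problems for which the infimum of the HTE loss is zero, and otherwise identify the drift error of all near-minimizers (Theorems 10 and 13). Second, for $n$ independent copies of a gradient system with nonzero variance, we show that $m\gg\sqrt n$ probes are necessary and sufficient for accuracy in total variation (Theorem 11). Bounding the KL divergence by the training loss, as in [1], would require $m\gg n$. Third, we show that stirring makes one Rademacher probe sufficient on long horizons (Theorems 3 and 12), and we locate the transition from stalling to stirring in a heat problem (Theorem 14).

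Three earlier ideas are used. We renormalize a transport equation as in DiPerna and Lions [13], and measure dimension dependence on product systems as in Roberts, Gelman and Gilks [14]. Our stirring motions are suggested by the fact, familiar in continuum mechanics, that a closed cycle of stretching and shearing leaves a nonzero integrated strain rate [15].

Section 2 sets up the problem, and Section 3 relates the loss to accumulated shear. Section 4 contains the general analysis, Section 5 treats two test problems analytically, and Section 6 concludes.

## 2. Problem setup

Let $d\ge2$, and let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. For a drift $f(x)$ and a constant symmetric positive definite matrix $D$, consider

$$\partial_tp=-\nabla\cdot(pf)+\nabla\cdot(D\nabla p),\qquad 0\le t\le T,\tag{1}$$

with initial density $p_0$. The exact score is $s=\nabla\log p$. The exact velocity is $v=f-Ds$, so that $\partial_tp+\nabla\cdot(pv)=0$.

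A field $u(x,t)$ is *admissible* if it and all its spatial derivatives are continuous, and each derivative of positive order is bounded. Let $\Phi_t$ be its flow. It transports $p_0$ to the density given by

$$\log\hat p_t(\Phi_tx)=\log p_0(x)-\int_0^t\nabla\cdot u(\Phi_\tau x,\tau)\,d\tau .$$

Write $\hat s=\nabla\log\hat p$, and denote averages by

$$\langle F\rangle=\int F\,\hat p_t\,dx,\qquad [\![F]\!]=\int_0^T\langle F\rangle\,dt .$$

The residual and the adaptive loss of [1], multiplied by $T$, are

$$R=u-f+D\hat s,\qquad \mathcal L(u)=[\![\,|R|^2]\!].\tag{2}$$

The density $\hat p$ solves (1) with drift $f+R$, so $R$ is exactly the error in the drift.

Let $\xi_1,\dots,\xi_m$ be independent probes, uniform on $\{\pm1\}^d$ unless stated otherwise. The estimated log-density and the *Hutchinson loss* are

$$\ell_t(\Phi_tx)=\log p_0(x)-\frac1m\sum_{r=1}^m\int_0^t\xi_r^T\nabla u(\Phi_\tau x,\tau)\,\xi_r\,d\tau,\qquad \mathcal L_m(u)=\mathbb E\,[\![\,|u-f+D\nabla\ell|^2]\!].\tag{3}$$

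The estimator in [1] has $m=1$. The probes are held fixed during each ODE solve, as prescribed in [9], from which [1] takes the estimator.

Let $\mathcal L_m^*$ be the infimum of $\mathcal L_m$ over admissible fields. We call $u$ an *$\eta$-minimizer* if $\mathcal L_m(u)\le\mathcal L_m^*+\eta$. Thus we study the expected loss in continuous time, with adaptive sampling and unlimited network capacity. We assume neither that a minimizer exists nor that the derivatives of $\eta$-minimizers obey any common bound.

## 3. Accumulated shear and the Hutchinson loss

This section first expresses the variance in (3) through the strain accumulated by particles. It then shows how closed motions change that strain.

### 3.1. Score variance via accumulated shear

Let $e_{ij}(u)=\frac12(\partial_iu_j+\partial_ju_i)$. The *accumulated strain* $S$ is defined by

$$(\partial_t+u\cdot\nabla)S_{ij}=e_{ij}(u),\qquad S(\cdot,0)=0.\tag{4}$$

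We refer to its off-diagonal entries as shear. The next identity is the counterpart for flows of the bias formula in [11].

**Lemma 1 (Variance formula).** *For every admissible $u$,*

$$\mathcal L_m(u)=\mathcal L(u)+\frac1m\mathcal V(u),\qquad \mathcal V(u)=4\sum_{i<j}[\![\,|D\nabla S_{ij}|^2]\!].\tag{5}$$

*Moreover, $\mathcal V(u)=0$ if and only if $e_{ij}(u)$ is independent of $x$ for all $i\ne j$. For standard Gaussian probes, $\mathcal V$ has the additional term $2\sum_i[\![\,|D\nabla S_{ii}|^2]\!]$.*

*Proof.* The difference $\log\hat p-\ell$ is the mean of $m$ independent copies of

$$2\sum_{i<j}\xi^i\xi^jS_{ij}+\sum_i\big((\xi^i)^2-1\big)S_{ii},$$

where $\xi^i$ are the components of a probe. The random coefficients are centered and uncorrelated. The products $\xi^i\xi^j$ have variance $1$, while $(\xi^i)^2$ has variance $0$ for Rademacher probes and $2$ for Gaussian probes. Taking the gradient and expanding the square proves both formulas. By (4), $S_{ij}$ depends only on $t$ exactly when $e_{ij}(u)$ does. ∎

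### 3.2. Removing shear via closed loops

The trace of $S$ is the log-determinant of the flow map, so it is determined by that map. The shear is not. A *loop* is an admissible field on $\mathbb T^d\times[0,1]$ that vanishes near $t=0$ and $t=1$ and satisfies $\Phi_1=\mathrm{id}$.

**Lemma 2 (Loops with prescribed shear).** *Let $i\ne j$, $k\in\mathbb Z^d$, $\omega\in\mathbb R$ and $A\ge0$. There is a loop with*

$$S_{ij}(x,1)=S_{ji}(x,1)=A\cos(k\cdot x+\omega)$$

*and with all other shear entries zero at $t=1$. For $A\le1$, it satisfies $\sup_t\|u\|_{C^2}\le C_k\sqrt A$.*

*Proof.* The strain that a particle accumulates along a path of diffeomorphisms is unchanged by reparametrizing time, changes sign under reversal, and adds under concatenation. We may therefore describe the path in pieces.

Put $\varepsilon=\sqrt{2A/3}$, and choose $\nu=\pm1$ with $l=k_j+\nu\ne0$. Fix a phase $\psi$, and set $\vartheta=k\cdot x+\omega+\nu x_j+\psi$. We first construct a field $\alpha(\vartheta,\tau)\mathbf e_i$ whose flow $\varphi_\tau$ satisfies

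$$\int_0^1(\partial_j\alpha)(\varphi_\tau x,\tau)\,d\tau=\varepsilon\cos\vartheta+c,\tag{6}$$

with $c$ independent of $x$ and $\psi$. If $k_i=0$, take $\alpha=(\varepsilon/l)\sin\vartheta$. If $k_i\ne0$, let $\Theta_1$ be the circle diffeomorphism with $\Theta_1(0)=0$ and $\Theta_1'\propto\exp(k_i\varepsilon\cos\vartheta/l)$. Put

$$\Theta_\tau=(1-\tau)\,\mathrm{id}+\tau\Theta_1,\qquad \alpha=k_i^{-1}(\partial_\tau\Theta_\tau)\circ\Theta_\tau^{-1}.$$

The angle $\vartheta$ then evolves by $\Theta_\tau$. The left side of (6) equals $(l/k_i)\log\Theta_1'$, as required.

Next, let $\chi_\pm$ act only on the coordinate $x_j$, with $\chi_\pm(0)=0$ and

$$1/\chi_\pm'(x_j)=\sqrt{1+\varepsilon^2}\pm\varepsilon\cos(\nu x_j+\psi).$$

Both derivatives $\chi'_\pm$ are positive with mean one, so $\chi_\pm$ are circle diffeomorphisms. Follow the closed path

$$\mathrm{id}\to\chi_+\to\chi_+\circ\varphi_1\to\chi_-\circ\varphi_1\to\chi_-\to\mathrm{id}.$$

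On the first, third and fifth legs, interpolate the maps of $x_j$ linearly. These velocities have diagonal Jacobians and create no shear.

On the second and fourth legs, use $\chi_+\circ\varphi_\tau$ and $\chi_-\circ\varphi_{1-\tau}$. Their velocities are $\pm(\alpha\circ\chi_\pm^{-1})\mathbf e_i$. Since $\varphi_\tau$ preserves $x_j$, their contributions cancel except in the entries $(i,j)$ and $(j,i)$. By (6), what remains there is

$$\tfrac12\big(1/\chi_+'-1/\chi_-'\big)(\varepsilon\cos\vartheta+c)=\varepsilon\cos(\nu x_j+\psi)\,(\varepsilon\cos\vartheta+c).$$

Concatenating the paths for $\psi=0,\ 2\pi/3,\ 4\pi/3$ gives $\frac32\varepsilon^2\cos(k\cdot x+\omega)$. The velocity depends smoothly on $\varepsilon$ and vanishes at $\varepsilon=0$, which gives the norm bound. ∎

**Theorem 3 (One probe can be made nearly exact).** *For every admissible $u$ on $\mathbb T^d\times[0,T]$ and every $\eta>0$, there is an admissible field, vanishing near $t=T$, with the same terminal map $\Phi_T$ and with $\|S_{ij}(\cdot,T)\|_{C^1}\le\eta$ for all $i\ne j$. For this field, every choice of Rademacher probes gives $\|\ell_T-\log\hat p_T\|_{C^1}\le d^2\eta$.*

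*Proof.* Let $S$ be the strain of $u$. Approximate each function $-S_{ij}(\Phi_Tx,T)$, $i<j$, in $C^1$ by a trigonometric polynomial. Run the corresponding loops of Lemma 2, then run $u$, and reparametrize time. The terminal shear is the approximation error composed with $\Phi_T^{-1}$, so it can be made as small as desired. The last claim follows from the formula in the proof of Lemma 1. ∎

The variance at one time can thus be almost removed without changing the density at that time. The next section determines when doing so lowers the loss.

## 4. Consistency analysis and error bounds for the Hutchinson loss

### 4.1. Notation and assumptions

Let $\mathscr S$ be the class of functions on $\Omega\times[0,T]$ whose spatial derivatives of all orders are continuous and, if $\Omega=\mathbb R^d$, rapidly decreasing uniformly in $t$.

**Assumption 4 (Regularity).** The density $p$ is a positive classical solution of (1), the fields $f$ and $s$ are admissible, and $p_0$ has finite moments of all orders.

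**Assumption 5 (Decay).** $\nabla e_{ij}(v)\in\mathscr S$ for $i\ne j$.

On the torus, both hold for all smooth $f$ and smooth positive $p_0$. On $\mathbb R^d$, every $\hat p_t$ has finite moments and all functions averaged below grow at most polynomially. This justifies the integrations by parts.

We use the following standard fact. If $\bar u$ is admissible, $B\in\{0,D\}$ and $F\in\mathscr S$, then

$$\partial_t\psi+\bar u\cdot\nabla\psi+\nabla\cdot(B\nabla\psi)=-F,\qquad\psi(\cdot,T)=0\tag{7}$$

has a solution in $\mathscr S$, and so does the time-reversed problem. Indeed, $\psi=\mathbb E\int_t^TF(X_\tau^{x,t},\tau)\,d\tau$ for a diffusion $X$ with additive noise $\sqrt{2B}\,W$. The $x$-derivatives of $X$ are bounded by constants, and $|x|\le C(1+|X_\tau^{x,t}|+\sup|W|)$.

The same argument verifies both assumptions when $f$ is affine and $p_0$ is a Gaussian times the exponential of a Schwartz function. It is applied to the ratio of $p_t$ to the Gaussian solution.

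To track the dimension, Sections 4.1–4.4 treat **$n\ge1$ independent copies** of (1). The state is $(x^1,\dots,x^n)\in\Omega^n$, the dimension is $nd$, and the exact density is $p_t^{\otimes n}$. The field $u$ is any admissible field on $\Omega^n$ and may couple the copies. A general problem is the case $n=1$. Constants $c,C>0$ may depend on $d,f,D,p_0,T$, but **not on $n$, $m$ or $u$**.

A superscript $b$ denotes the components in copy $b$. The symbols $v,s$, the strain $S^*$ of $v$, and the variance $\mathcal V_*=\mathcal V(v)$ refer to a single copy. By (4) and Assumption 5, $\nabla S^*_{ij}\in\mathscr S$ for $i\neq j$. We also write

$$[\![F]\!]_p=\int_0^T\!\!\int_\Omega Fp_t\,dx\,dt,\qquad \operatorname{div}_pX=\nabla\cdot X+s\cdot X .$$

Let $\psi_F$ solve (7) with $\bar u=f$ and $B=D$. Then $\frac d{dt}\langle\psi_F(x^b)\rangle=\langle-F+R^b\cdot\nabla\psi_F\rangle$. Integrating and subtracting the same identity for the exact flow gives

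$$[\![F(x^b)]\!]-[\![F]\!]_p=[\![R^b\cdot\nabla\psi_F(x^b)]\!].\tag{8}$$

The following identity is the known computation behind the entropy bounds in [1, 4, 5].

**Lemma 6 (Relative entropy identity).** *Let $u,\bar u$ be admissible, with densities $\hat p,\bar p$ and residuals $R,\bar R$. Put $w=u-\bar u$ and $\sigma=\nabla\log(\hat p/\bar p)$. Then*

$$2D_{KL}(\hat p_t\|\bar p_t)+\int_0^t\langle w\cdot D^{-1}w+\sigma\cdot D\sigma\rangle\,d\tau=\int_0^t\langle(R-\bar R)\cdot D^{-1}(R-\bar R)\rangle\,d\tau .$$

*Proof.* We have $(\partial_t+u\cdot\nabla)\log(\hat p/\bar p)=-\nabla\cdot w-w\cdot\nabla\log\bar p$. Averaging gives $\frac d{dt}D_{KL}=\langle w\cdot\sigma\rangle$. Now expand the right side using $R-\bar R=w+D\sigma$. ∎

From now on, $w$ and $\sigma$ are taken relative to the exact flow. Then

$$\mathcal E_b:=[\![\,|w^b|^2+|\sigma^b|^2]\!]\quad\text{satisfies}\quad\sum_b\mathcal E_b\le C\mathcal L(u).\tag{9}$$

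### 4.2. Global expansion of the variance

We first define the spurious drift for one copy. For $i<j$, put $E_{ij}=\frac12(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$ and

$$\Psi_{ij}=8D^2\nabla S^*_{ij},\qquad \Gamma_{ij}[\mu]=-E_{ij}(\nabla\mu+\mu s)-\mu\nabla S^*_{ij}.$$

Let $\mu_{ij}$ solve $(\partial_t+v\cdot\nabla)\mu_{ij}=\operatorname{div}_p\Psi_{ij}$ with $\mu_{ij}(\cdot,T)=0$. Define

$$q=4\sum_{i<j}|D\nabla S^*_{ij}|^2,\qquad\Gamma=\sum_{i<j}\Gamma_{ij}[\mu_{ij}],\qquad g=-\tfrac12\big(\Gamma+\nabla\psi_{q+\operatorname{div}_p(D\Gamma)}\big).\tag{10}$$

The linear response of $\log p$ to the extra drift $g$ is the solution of

$$\partial_th+v\cdot\nabla h+\operatorname{div}_p(g-D\nabla h)=0,\qquad h(\cdot,0)=0.\tag{11}$$

By (7), the functions $\mu_{ij},\Gamma,g,h$ belong to $\mathscr S$. Put $G=[\![\,|g|^2]\!]_p$.

For indices $i<j$ within copy $b$, let $Z_{ij}=S_{ij}-S^*_{ij}(x^b)$. Summing over these pairs, define

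$$\mathcal V_b=4\sum[\![\,|D\nabla_{x^b}S_{ij}|^2]\!],\qquad\mathcal Z_b=4\sum[\![\,|D\nabla_{x^b}Z_{ij}|^2]\!].$$

Then $\mathcal V(u)\ge\sum_b\mathcal V_b$, with equality when $n=1$. The next lemma is the main estimate. It does not require $u$ to be close to the exact velocity.

**Lemma 7 (Global expansion).** *Under Assumptions 4 and 5, every admissible $u$ satisfies, for each copy $b$,*

$$\big|\mathcal V_b-\mathcal V_*+2[\![R^b\cdot g(x^b)]\!]-\mathcal Z_b\big|\le\tfrac12\mathcal Z_b+C\mathcal E_b .$$

*Proof.* We drop the index $b$. Vectors and spatial derivatives refer to copy $b$, while averages use the full density $\hat p$. Fix a pair $i<j$ and drop these indices too.

By (4), the derivative of $Z$ along the flow of $u$ is $\nabla\cdot(Ew)-w\cdot\nabla S^*$. Let $\mu$ be $1$ or $\mu_{ij}$, and let $\beta$ be smooth with bounded derivatives. One integration by parts, using $\nabla\log\hat p=s+\sigma$, gives

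$$\begin{aligned}\frac d{dt}\langle\mu\beta(Z)\rangle={}&\langle\beta(Z)(\partial_t\mu+v\cdot\nabla\mu+w\cdot\nabla\mu)\rangle+\langle\beta'(Z)\,w\cdot\Gamma[\mu]\rangle\\&-\big\langle\mu\,Ew\cdot\big(\beta'(Z)\sigma+\beta''(Z)\nabla Z\big)\big\rangle .\end{aligned}\tag{12}$$

No derivative of $w$ remains. Put $z=\tanh Z$, so that $\nabla z=(1-z^2)\nabla Z$.

*Step 1: a bound on $z$.* Expanding $\int\nabla\cdot(\hat pz^2s)=0$ and using that $\nabla\cdot s$ is bounded, we obtain

$$\langle z^2|s|^2\rangle\le C\langle z^2\rangle+\langle|z||s|(|\sigma|+2|\nabla Z|)\rangle .$$

Hence $\langle z^2|s|^2\rangle\le C\langle z^2+|\sigma|^2+|\nabla Z|^2\rangle$.

Take $\mu=1$ and $\beta=\tanh^2$ in (12). Since $|\beta'(Z)|\le2|z|$ and $|\Gamma[1]|\le C(1+|s|)$,

$$\frac d{dt}\langle z^2\rangle\le C\langle|w|^2\rangle^{1/2}\langle z^2+|\sigma|^2+|\nabla Z|^2\rangle^{1/2}.$$

As $z=0$ initially, Young's and Gronwall's inequalities yield

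$$[\![z^2]\!]\le C\big(\mathcal E+\sqrt{\mathcal E\mathcal Z}\big).\tag{13}$$

*Step 2: the cross term.* Write $\nabla Z=\nabla z+z^2\nabla Z$ and integrate by parts:

$$[\![\Psi\cdot\nabla Z]\!]=-[\![z\operatorname{div}_p\Psi]\!]-[\![z\Psi\cdot\sigma]\!]+[\![z^2\Psi\cdot\nabla Z]\!].$$

Now integrate (12) over time with $\mu=\mu_{ij}$ and $\beta=\tanh$. Both endpoint terms vanish, so

$$-[\![z\operatorname{div}_p\Psi]\!]=[\![(1-z^2)\,w\cdot\Gamma[\mu]]\!]+[\![z\,w\cdot\nabla\mu]\!]-[\![\mu Ew\cdot(\beta'\sigma+\beta''\nabla Z)]\!].$$

The functions $\Psi,\mu,\nabla\mu,\Gamma[\mu]$ are bounded. By the Cauchy–Schwarz inequality and (13),

$$\big|[\![\Psi\cdot\nabla Z]\!]-[\![w\cdot\Gamma[\mu]]\!]\big|\le C\big([\![z^2]\!]^{1/2}+\mathcal E^{1/2}\big)\big(\mathcal E^{1/2}+\mathcal Z^{1/2}\big)\le C\big(\mathcal E+\mathcal E^{1/4}\mathcal Z^{3/4}\big).$$

Expanding the square gives $\mathcal V_b=[\![q]\!]+\sum_{i<j}[\![\Psi_{ij}\cdot\nabla Z_{ij}]\!]+\mathcal Z$. Summing over pairs and using Young's inequality, we get

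$$\big|\mathcal V_b-[\![q]\!]-[\![w\cdot\Gamma]\!]-\mathcal Z\big|\le\tfrac12\mathcal Z+C\mathcal E .$$

*Step 3: the linear term.* Since $w=R-D\sigma$, integration by parts gives $[\![w\cdot\Gamma]\!]=[\![R\cdot\Gamma]\!]+[\![\operatorname{div}_p(D\Gamma)]\!]$. Apply (8) to $F=q+\operatorname{div}_p(D\Gamma)$, for which $[\![F]\!]_p=\mathcal V_*$. By (10),

$$[\![q]\!]+[\![w\cdot\Gamma]\!]=\mathcal V_*-2[\![R\cdot g]\!].$$

This proves the lemma. ∎

### 4.3. Consistency of the Hutchinson loss

Two more lemmas, both for one copy and under Assumptions 4 and 5, precede the main theorem.

**Lemma 8 (The spurious drift does not vanish).** *Let $V(t)=\int qp_t\,dx$. Then*

$$\int g\cdot v\;p_t\,dx=\tfrac12\big(V(t)-V(T)\big).\tag{14}$$

*If $\mathcal V_*>0$, then $G>0$. If in addition $v$ is a gradient, as when $D=I$ and $f=-\nabla U$, then $h\not\equiv0$.*

*Proof.* We slow down the exact flow. For a smooth function $\chi\ge0$ and small $\varepsilon>0$, put $\theta(t)=t-\varepsilon\int_0^t\chi$ and $u=\theta'v(\cdot,\theta)$. Then

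$$\hat p_t=p_{\theta(t)},\qquad S=S^*(\cdot,\theta),\qquad R=-\varepsilon\chi\,v(\cdot,\theta).$$

In particular, $\mathcal E_1+\mathcal Z_1=O(\varepsilon^2)$. Direct computation gives

$$\mathcal V(u)=\int_0^TV(\theta(t))\,dt=\mathcal V_*+\varepsilon\int_0^T\chi(t)\big(V(t)-V(T)\big)dt+o(\varepsilon).$$

Lemma 7 gives $\mathcal V(u)=\mathcal V_*+2\varepsilon[\![\chi\,g\cdot v]\!]_p+o(\varepsilon)$. Since $\chi$ is arbitrary, (14) follows.

Because $V(0)=0$ and $\int_0^TV=\mathcal V_*>0$, the function $V$ is not constant. Hence $g\not\equiv0$. If $h\equiv0$, then (11) gives $\nabla\cdot(pg)=0$. For a gradient $v$, the left side of (14) then vanishes for all $t$, which is a contradiction. ∎

**Lemma 9 (Comparison field).** *For $0\le\varepsilon\le1$, let $u^\varepsilon=v+\varepsilon(g-D\nabla h)$, with density $p^\varepsilon$ and residual $R^\varepsilon$. Uniformly in $x$ and $t$,*

$$\log(p^\varepsilon/p)=\varepsilon h+O(\varepsilon^2),\qquad R^\varepsilon=\varepsilon g+O(\varepsilon^2).$$

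*Moreover,*

$$\mathcal L_m(u^\varepsilon)\le\frac{\mathcal V_*}m+\varepsilon^2G-\frac{2\varepsilon G}m+C\Big(\varepsilon^3+\frac{\varepsilon^2}m\Big).\tag{15}$$

*Proof.* Put $w_1=g-D\nabla h\in\mathscr S$. By (11) and (4),

$$(\partial_t+u^\varepsilon\cdot\nabla)\big(\log(p^\varepsilon/p)-\varepsilon h\big)=-\varepsilon^2w_1\cdot\nabla h,$$

$$(\partial_t+u^\varepsilon\cdot\nabla)Z_{ij}=\varepsilon\big(e_{ij}(w_1)-w_1\cdot\nabla S^*_{ij}\big).$$

Both have zero initial data, and the fields $u^\varepsilon$ are uniformly Lipschitz. The two solutions are therefore $O(\varepsilon^2)$ and $O(\varepsilon)$ in $C^1$, respectively.

The expansion of $R^\varepsilon=\varepsilon w_1+D\nabla\log(p^\varepsilon/p)$ follows, and hence $\mathcal L(u^\varepsilon)=\varepsilon^2G+O(\varepsilon^3)$. Lemma 7 gives $\mathcal V(u^\varepsilon)=\mathcal V_*-2\varepsilon G+O(\varepsilon^2)$. ∎

**Theorem 10 (Consistency and spurious drift).** *Let Assumptions 4 and 5 hold.*

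*(a) If every $e_{ij}(v)$, $i\ne j$, is independent of $x$, then $\mathcal L_m^*=0$ for all $m$. Every $\eta$-minimizer satisfies $\sup_tD_{KL}(\hat p_t\|p_t^{\otimes n})\le C\eta$.*

*(b) Otherwise $G>0$, and for all $m,n\ge1$,*

$$\mathcal L_m^*\ge\frac{cn}m,\qquad\Big|\frac{\mathcal L_m^*}n-\frac{\mathcal V_*}m+\frac G{m^2}\Big|\le\frac C{m^3}.$$

*There is a constant $c_0>0$ such that every $(c_0n/m^3)$-minimizer satisfies*

$$\frac{cn}{m^2}\le\mathcal L(u)\le\frac{Cn}{m^2},\qquad\sum_b[\![\,|R^b-g(x^b)/m|^2]\!]\le\frac{Cn}{m^3}.\tag{16}$$

*Proof.* Part (a) follows from Lemmas 1 and 6. In case (b), Lemmas 1 and 8 give $\mathcal V_*>0$ and $G>0$. Put $\Lambda=\mathcal L(u)/n$. Summing Lemma 7 over the copies and using (9), we find that every admissible $u$ satisfies

$$\mathcal V(u)\ge n\mathcal V_*-2\sum_b[\![R^b\cdot g]\!]-C\mathcal L(u)\ge n\big(\mathcal V_*-C\sqrt\Lambda-C\Lambda\big).\tag{17}$$

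So either $\Lambda\ge c$ or $\mathcal V(u)\ge n\mathcal V_*/2$. In both cases $m\mathcal L_m(u)\ge\mathcal L(u)+\mathcal V(u)\ge cn$.

Using $u^\varepsilon$ in each copy shows that $\mathcal L_m^*/n$ is at most the right side of (15). For $\varepsilon=\varepsilon_0/m$, with a small constant $\varepsilon_0$, this is at most $\mathcal V_*/m-\varepsilon_0G/m^2$. Set $c_0=\varepsilon_0G/2$. A $(c_0n/m^3)$-minimizer then satisfies

$$\mathcal L_m(u)/n\le\mathcal V_*/m-c_0/m^2 .$$

In particular $\Lambda\le\mathcal V_*$, so $\Lambda\le C\sqrt\Lambda$. Combining this with (17) gives

$$\Lambda+c_0/m^2\le C\sqrt\Lambda/m,$$

which yields both bounds on $\mathcal L(u)$.

By (8) with $F=|g|^2$, we now have $\sum_b[\![\,|g(x^b)|^2]\!]=nG+O(n/m)$. Completing the square after using the first inequality of (17) gives

$$\mathcal L_m(u)\ge\sum_b[\![\,|R^b-g/m|^2]\!]+n\Big(\frac{\mathcal V_*}m-\frac G{m^2}-\frac C{m^3}\Big).$$

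Comparison with (15) at $\varepsilon=1/m$ proves the remaining claims. ∎

In case (b), no increase in network capacity can drive the loss to zero. To first order, the equation being solved is (1) with drift $f+g/m$.

### 4.4. Total variation error bound

Write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_{L^1}$ and $\varsigma_t^2=\int h^2p_t\,dx$. For a gradient system with $\mathcal V_*>0$, Lemma 8 shows that $\varsigma_t>0$ on a nonempty open set of times.

**Theorem 11 (Square-root threshold).** *In case (b) of Theorem 10, let $u$ be any $(c_0n/m^3)$-minimizer. If $n=1$, then*

$$\|\hat p_t-p_t(1+h/m)\|_{L^1}\le Cm^{-3/2}.$$

*For each $t$ with $\varsigma_t>0$, there is a constant $C_t$ such that, for all $m,n\ge1$,*

$$1-C_t\Big(\frac1m+\frac{m^2}n\Big)\le\mathrm{TV}(\hat p_t,p_t^{\otimes n})\le\frac{C\sqrt n}m.\tag{18}$$

*For such $t$, if $m,n\to\infty$ with $\sqrt n/m\to\rho\in[0,\infty]$, then*

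$$\mathrm{TV}(\hat p_t,p_t^{\otimes n})\to\operatorname{erf}\big(\rho\,\varsigma_t/\sqrt8\big).$$

*Proof.* Put $\varepsilon=1/m$, $P=p_t^{\otimes n}$ and $Q=(p_t^\varepsilon)^{\otimes n}$. Lemmas 6 and 9, together with (16), give

$$D_{KL}(\hat p_t\|P)\le Cn/m^2,\qquad D_{KL}(\hat p_t\|Q)\le Cn/m^3.\tag{19}$$

Pinsker's inequality and Lemma 9 prove the first claim and the upper bound in (18).

For the lower bound we may assume that $m$ is large, by enlarging $C_t$. Lemma 9 and $\int p_t^\varepsilon=1$ give $\int hp_t=0$ and $\int hp_t^\varepsilon\ge\frac23\varepsilon\varsigma_t^2$. Consider the event

$$B=\Big\{\frac1n\sum_bh(x^b,t)\le\frac{\varepsilon\varsigma_t^2}3\Big\}.$$

Since $h$ is bounded, Hoeffding's inequality bounds both $P(B^c)$ and $Q(B)$ by $e^{-c_tn/m^2}$. The data processing inequality gives

$$\hat p_t(B)\log\frac1{Q(B)}\le D_{KL}(\hat p_t\|Q)+\log2 .$$

Hence $\hat p_t(B)\le C_t(1/m+m^2/n)$. The lower bound follows from $\mathrm{TV}\ge P(B)-\hat p_t(B)$.

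The limits for $\rho=0$ and $\rho=\infty$ follow from (18). For $0<\rho<\infty$, (19) gives $\mathrm{TV}(\hat p_t,Q)\to0$. Under $P$, the function $\log(Q/P)$ is a sum of $n$ independent terms of size $O(\varepsilon)$. By Lemma 9 and $\int p_t^\varepsilon=1$, each has mean $-\frac12\varepsilon^2\varsigma_t^2+O(\varepsilon^3)$ and variance $\varepsilon^2\varsigma_t^2+O(\varepsilon^3)$. The sum therefore converges in law to $N\sim\mathcal N(-\frac12\rho^2\varsigma_t^2,\rho^2\varsigma_t^2)$, and

$$\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+\to\mathbb E(1-e^N)_+=\operatorname{erf}(\rho\,\varsigma_t/\sqrt8).\qquad∎$$

### 4.5. Long time horizons

So far $T$ has been fixed. We now take $n=1$ on the torus and let $T$ grow. We use three standard facts about $\mathbb T^d$ [17]. The uniform measure has Poincaré constant $1$. It satisfies a logarithmic Sobolev inequality (LSI). By the Holley–Stroock lemma, every density $\pi$ with $K^{-1}\le\pi\le K$ then satisfies

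$$D_{KL}(\hat p_t\|\pi)\le C_K\langle|\nabla\log(\hat p_t/\pi)|^2\rangle .$$

For a smooth function $\zeta$, choose the constant $c$ so that $(\zeta-c)\sqrt{\hat p_t}$ has zero integral. Then $|c|\le\|\zeta\|_\infty$, and the Poincaré inequality for this function gives

$$\langle\zeta^2\rangle-\langle\zeta\rangle^2\le2\langle|\nabla\zeta|^2\rangle+2\|\zeta\|_\infty^2\langle|\hat s|^2\rangle.\tag{20}$$

When $f=0$ and $D=I$, the identity $\frac d{dt}D_{KL}(\hat p_t\|1)=\langle u\cdot\hat s\rangle$ also gives

$$\mathcal L(u)\ge[\![\,|u|^2+|\hat s|^2]\!]-2D_{KL}(p_0\|1).\tag{21}$$

**Theorem 12 (Rademacher and Gaussian probes).** *Let $\Omega=\mathbb T^d$, $D=I$ and $f=-\nabla U$, with $U$ smooth and $p_0$ smooth and positive. Fix $m\ge1$ and let $T\to\infty$.*

*(a) For Rademacher probes, $\mathcal L_m^*/T\to0$. All $o(T)$-minimizers satisfy $\frac1T\int_0^TD_{KL}(\hat p_t\|p_t)\,dt\to0$.*

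*(b) For Gaussian probes, if $U=0$ and $p_0$ is not constant, then $\liminf\mathcal L_m^*/T>0$.*

*Proof.* (a) Let $\pi\propto e^{-U}$. Moser's field [16],

$$\frac{\nabla\Delta^{-1}(p_0-\pi)}{(1-t)p_0+t\pi},$$

carries $p_0$ to $\pi$ in unit time. Modify it by Theorem 3 and extend it by zero. For $t\ge1$, the residual vanishes and $|\nabla S_{ij}|\le C\eta$ for $i\ne j$. Hence $\limsup\mathcal L_m^*/T\le C\eta^2$ for every $\eta>0$.

By the maximum principle, $p_t/\pi$ stays between its initial extremes. So $p_t$ satisfies an LSI uniformly in $t$. Lemma 6 now gives $\int_0^TD_{KL}(\hat p_t\|p_t)\,dt\le C[\![\,|\sigma|^2]\!]\le C\mathcal L_m(u)$, with $C$ independent of $T$.

(b) Take $\zeta=\log\hat p_t+\operatorname{tr}S=\log p_0\circ\Phi_t^{-1}$. Its supremum norm and its variance under $\hat p_t$ do not depend on $t$ or $u$, and the variance is positive. By (20), $\langle|\hat s|^2+|\nabla\operatorname{tr}S|^2\rangle\ge c$ at all times.

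For Gaussian probes, Lemma 1 gives $\mathcal V\ge\frac2d[\![\,|\nabla\operatorname{tr}S|^2]\!]$. Together with (21), this yields $\mathcal L_m(u)\ge cT/m-C$, with $c,C$ independent of $T$. ∎

## 5. Analytical test problems

### 5.1. Brownian motion and Ornstein-Uhlenbeck problems

For isotropic linear dynamics, the criterion of Theorem 10 can be read from the initial density.

**Theorem 13 (Initial densities with zero variance).** *Let $\Omega=\mathbb R^d$, $D=I$ and $f=-\omega x$ with $\omega\ge0$, and let Assumption 4 hold. Then $\mathcal V_*=0$ if and only if, for some $J\subseteq\{1,\dots,d\}$, the density $p_0$ is the product of a Gaussian in $(x_i)_{i\in J}$ and one-dimensional densities in the other coordinates.*

*Proof.* Put $L=\log p$. By Lemma 1, $\mathcal V_*=0$ means that $\partial_i\partial_jL=c_{ij}(t)$ for $i\ne j$. Densities of the stated form have this property. The dynamics preserve the form, because they act independently on the coordinates and preserve Gaussians.

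Conversely, suppose that the mixed second derivatives are constant in $x$. Apply $\partial_i^2\partial_j$, with $i\ne j$, to

$$\partial_tL=\Delta L+|\nabla L|^2+\omega\,x\cdot\nabla L+\omega d .$$

Only one term survives, and we obtain $c_{ij}\,\partial_i^3L=0$. At $t=0$, we have $L=\sum_iL_i(x_i)+\sum_{i<j}c_{ij}x_ix_j$. Let $J$ consist of the indices $i$ with some $c_{ij}\ne0$. For $i\in J$, the function $L_i$ is quadratic, which gives the stated form. ∎

In the high-dimensional Brownian benchmark of [1], the exact velocity is affine. Its strain is constant in space, so the HTE score of that field is exact for every probe, also with time-dependent diffusion. That benchmark therefore cannot reveal the bias of the minimizer. The geometric benchmark of [1] has degenerate diffusion and is outside our assumptions.

### 5.2. A periodic heat problem

We now describe the near-minimizers for a fixed number of probes, including $m=1$. On $\mathbb T^d$, take $f=0$ and $D=I$, and put

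$$\phi(x)=\cos(x_1+\dots+x_d),\qquad\pi_\delta\propto e^{\delta\phi},\qquad p_0=\pi_\delta .$$

The exact solution relaxes exponentially fast to the uniform density. Define

$$\kappa=\frac{2(d-1)}{md},\qquad a=\frac\kappa{1+\kappa}.$$

For one probe, $a=1/2$ when $d=2$, and $a$ increases to $2/3$ as $d\to\infty$.

**Theorem 14 (Stalling and stirring).** *Let $0<\delta\le1$ and $T\ge1$, and let $u$ be any $\delta^2$-minimizer. The following bounds hold with $C$ depending only on $d$ and $m$.*

*(a) If $\delta T\le1$, then $\big|\mathcal L_m^*-\frac d2a\delta^2T\big|\le C(\delta^2+\delta^3T^2)$, and*

$$\frac1T\int_0^TD_{KL}(\hat p_t\|\pi_{a\delta})\,dt\le C\delta^2\Big(\frac1T+\delta T\Big).$$

*(b) For every $T\ge1$, we have $\mathcal L_m^*\le C\delta$, and*

$$\frac1T\int_0^TD_{KL}(\hat p_t\|1)\,dt\le C\delta^2\,\frac1{\delta T}.$$

Since $D_{KL}(\pi_{a\delta}\|1)\sim a^2\delta^2/4$ as $\delta\to0$, these bounds separate two regimes. For $1\ll T\ll1/\delta$, the learned density stalls near $\pi_{a\delta}\propto p_0^{\,a}$ for most of the time interval. For $T\gg1/\delta$, it spends most of the interval near the correct equilibrium.

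*Proof.* (a) Let $\alpha(t)$ be a fixed smooth function with $\alpha(0)=1$ and $\alpha=a$ for $t\ge1$. The field $\delta\alpha'(t)\nabla\phi/d$ gives, in $C^1$ and uniformly in $t$,

$$S_{ij}=\delta(1-\alpha)\phi/d+O(\delta^2),\qquad\log\hat p_t=\delta\alpha\phi+O(\delta^2).$$

Since $\int|\nabla\phi|^2=d/2$ and $a^2+\kappa(1-a)^2=a$, we obtain

$$\mathcal L_m^*\le\tfrac d2a\delta^2T+C(\delta^2+\delta^3T).\tag{22}$$

Now let $u$ be a $\delta^2$-minimizer, and put

$$Y=\frac2{d-1}\sum_{i<j}S_{ij},\qquad M=\frac{\mathbf 1\mathbf 1^T-I}{d-1},\qquad \mathbf 1=(1,\dots,1)^T.$$

Then $(\partial_t+u\cdot\nabla)Y=\nabla\cdot(Mu)$ and $M\nabla\phi=\nabla\phi$. By (5), (21) and the Cauchy–Schwarz inequality,

$$\mathcal L_m(u)\ge[\![\,|u|^2+|\hat s|^2+\kappa|\nabla Y|^2]\!]-C\delta^2.\tag{23}$$

Together with (22), this gives $[\![\,|u|^2+|\hat s|^2+|\nabla Y|^2]\!]\le C\delta^2T$.

Let $\beta=\tanh$ and $z=\beta(Y)$. As in (12), every smooth function $\mu(x)$ satisfies

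$$\frac d{dt}\langle\mu z\rangle=\langle z\,u\cdot\nabla\mu\rangle-\big\langle Mu\cdot\big((1-z^2)(\nabla\mu+\mu\hat s)+\mu\beta''(Y)\nabla Y\big)\big\rangle.\tag{24}$$

Taking $\mu=1$ gives $|\langle z\rangle|\le C\delta^2T$. By (20) and $\delta T\le1$,

$$[\![z^2]\!]\le C(\delta^4T^3+\delta^2T)\le C\delta^2T .$$

Next take $\mu=\phi$ in (24), and add $\frac d{dt}\langle\phi\rangle=\langle u\cdot\nabla\phi\rangle$. The terms $\pm\langle u\cdot\nabla\phi\rangle$ cancel. The rest is at most $C\langle|u|(|z|+|\hat s|+|\nabla Y|)\rangle$ in absolute value. Since $\int\phi\,p_0=\delta/2+O(\delta^2)$, it follows that

$$\langle\phi+\phi z\rangle=\delta/2+O(\delta^2T)\quad\text{for all }t .$$

Using $\Delta\phi=-d\phi$ and integrating by parts, we deduce

$$[\![(\hat s+\nabla Y)\cdot\nabla\phi]\!]=d\,[\![\phi+\phi z]\!]+[\![(z^2\nabla Y-z\hat s)\cdot\nabla\phi]\!]=\tfrac d2\delta T+O(\delta^2T^2).$$

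The function $|\nabla\phi|^2-d/2$ is the $x_1$-derivative of a smooth periodic function. Another integration by parts therefore gives

$$[\![\,|\nabla\phi|^2]\!]=\tfrac d2T+O([\![\,|\hat s|\,]\!])=\tfrac d2T+O(\delta T).$$

Finally, since $\kappa(1-a)=a$, we have pointwise

$$|\hat s|^2+\kappa|\nabla Y|^2\ge|\hat s-a\delta\nabla\phi|^2+2a\delta(\hat s+\nabla Y)\cdot\nabla\phi-a\delta^2|\nabla\phi|^2 .$$

Inserting the last three displays in (23) gives

$$\mathcal L_m(u)\ge[\![\,|\hat s-a\delta\nabla\phi|^2]\!]+\tfrac d2a\delta^2T-C(\delta^2+\delta^3T^2).$$

Comparison with (22) proves the estimate for $\mathcal L_m^*$. It also bounds the first term on the right by $C(\delta^2+\delta^3T^2)$. The LSI for $\pi_{a\delta}$ completes part (a).

(b) During $[0,\frac12]$, run one loop of Lemma 2 for each pair $i<j$, so that $S_{ij}=-\delta\phi/d$ for all $i\ne j$.

During $[\frac12,1]$, carry $p_0$ to the uniform density by Moser's field, reparametrized to vanish near the endpoints. This field is a function of $x_1+\dots+x_d$ and $t$, times $\mathbf 1$. Hence $e_{ij}(u)=\frac1d\nabla\cdot u$ for all $i,j$. A particle starting at $x$ therefore gains the shear $\frac1d\log p_0(x)=\delta\phi(x)/d+\text{const}$.

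At $t=1$, the density is uniform and every shear entry is constant in space. Setting the field to zero afterwards adds nothing to the loss. On $[0,1]$, the field is $O(\sqrt\delta)$ in $C^2$, so $\hat s$ and $\nabla S$ are $O(\sqrt\delta)$. Thus $\mathcal L_m^*\le C\delta$.

For a $\delta^2$-minimizer, (21) now gives $[\![\,|\hat s|^2]\!]\le C\delta$. The LSI for the uniform density completes the proof. ∎

The long-horizon minimizers must break the symmetry of the problem. If $u$ depends on $x$ only through $x_1+\dots+x_d$, then $Y=\operatorname{tr}S$. By (23) and the proof of Theorem 12(b), the loss of such fields grows linearly in $T$, while $\mathcal L_m^*$ stays bounded. So for fixed $\delta$ and large $T$, no $\delta^2$-minimizer has this form, although the exact velocity does.

## 6. Conclusion

Hutchinson's estimator adds to the probability flow loss a penalty on spatial variations of accumulated shear. On a fixed horizon, this penalty leaves the minimizing velocity unchanged exactly when the true shear rates are constant in space. Otherwise it produces a drift error $g/m$, and independent copies of a gradient system require a number of probes growing faster than the square root of the dimension. On long horizons, flows trained with Rademacher probes can evade the penalty by stirring.

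For implementations, these results favor the two-sample loss of [11]. The inner product of two residuals computed with independent probes has expectation $\mathcal L(u)$. Two probes used in this way remove a bias that averaging only reduces at the rate $1/m$.

Some questions remain. For general problems, we bound the drift error from below for every $m$, but the density error only for large $m$. At $m=1$, the density error is established for the problem of Section 5.2. Our analysis does not cover optimizer dynamics, the time grid and uniform collocation points used in [1], state-dependent diffusion, or probes redrawn within a solve. The limiting density in the transitional regime $T\asymp1/\delta$ is also open.
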